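# Counting Stationary Optimal Stocks: A Sharp Bound for Non-Smooth, Non-Convex Technologies

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The long run of the aggregative growth model is described by its stationary optimal stocks. Their location is well understood when the production function is concave or S-shaped (Majumdar and Mitra (1982), Dechert and Nishimura (1983)). Mitra and Ray (1984) dropped every smoothness and curvature restriction on production. They showed that the set $G$ of these stocks is compact and that every optimal program approaches it. They also showed that a program may oscillate within $G$ forever if utility is only weakly concave.

However, convergence to a set says little if the set is large, and at a given discount factor $G$ can contain any prescribed compact set of stocks. Later work does not, to our knowledge, limit its size for general technologies. Kamihigashi and Roy (2007) treat extinction, survival and the neighborhood turnpike property, allowing even discontinuous production. For linear utility, Kamihigashi and Roy (2006) show that an optimal program tends to zero or reaches a steady state in finite time, after which it may still jump among steady states. Hung, Le Van and Michel (2009) find multiple steady states over a range of discount factors when two concave technologies are combined. Huang, Pouzo and Rodríguez-Clare (2026) locate interior steady states as the roots of a function of the primitives.

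For smooth models, size is controlled in the manner of Debreu (1970); see also Magill and Scheinkman (1979). A positive stationary optimal stock solves $\delta f'(x)=1$, so by Sard's theorem such stocks are isolated for almost every discount factor $\delta$. Rader (1973) and Shannon (1994) extend this reasoning to non-smooth equations. But when $f$ is merely continuous there is no such equation to start from.

This paper asks how many stationary optimal stocks an arbitrary continuous increasing technology can sustain as the discount factor varies. We find that the answer is governed by the curvature of *utility*. We take up (a) the number of these stocks, (b) the manner in which they are approached, and (c) the sharpness of the results.

On (a), consider an interval of stocks each of which can be reached from any other in one period, with positive consumption. Let absolute risk aversion be at most $A$ at the consumption levels involved in such moves. Let $N(\delta)$ count the stationary optimal stocks in the interval whose consumption lies in $[a,b]$. We prove that, whatever the technology,

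$$\int_0^1 (N(\delta)-1)^+\,\min\left\{1,\ \frac{1+\sqrt\delta}{2(1-\sqrt\delta)}\right\}\frac{d\delta}{\delta}\ \le\ A\,(b-a).$$

Hence, if marginal utility is locally Lipschitz, then for almost every $\delta$ only finitely many stationary optimal stocks lie outside any neighborhood of zero. They can accumulate at zero for every $\delta$.

On (b), we show that for any concave utility function, and all but countably many $\delta$, every optimal program is monotone from date 1 on. Oscillation is therefore exceptional. If marginal utility is locally Lipschitz, then for almost every $\delta$ every optimal program either tends to zero or converges at a geometric rate. Such rates are usually obtained by linearizing a smooth Euler equation, as in Scheinkman (1976).

On (c), no larger continuous weight can be used in the inequality, so the change of regime at $\delta=1/9$ is real. Nor can the Lipschitz condition be replaced by any modulus of continuity of weaker order. For each such modulus, and each compact interval of discount factors, we construct a strictly concave utility function and a Lipschitz technology with uncountably many stationary optimal stocks at *every* discount factor in the interval.

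The main observation is that stationary optimal stocks, which Mitra and Ray show need not be modified golden rules, do have a local price support in exponential coordinates. We borrow the comparison with exponential utility from Pratt (1964) and a parametrization of monotone graphs from Minty (1962). The idea that optimal choices avoid non-smooth points of one orientation is familiar; see, for example, Clausen and Strub (2020).

## 2. The Model

### 2a. Technology and Preferences

The production function $f:\mathbb R_+\to\mathbb R_+$ and the utility function $u:\mathbb R_+\to\mathbb R$ satisfy throughout:

(F.1) *$f$ is continuous and strictly increasing.*

(F.2) *$f(0)=0$, and $f(x)<x$ for all large $x$.*

(U.1) *$u$ is continuous, strictly increasing and concave, with $u(0)=0$.*

Where indicated, we also assume:

(U.2) *$u$ is differentiable on $(0,\infty)$, and $u'$ is locally Lipschitz there.*

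For a discount factor $\delta\in(0,1)$ we always write $R=1/\delta$ and $r=R-1$. Net output is $h(x)=f(x)-x$.

A *program* $\langle x_t\rangle$ satisfies $0\le x_{t+1}\le f(x_t)$. Its consumption is $c_{t+1}=f(x_t)-x_{t+1}$, and its value is $\sum_{t\ge0}\delta^tu(c_{t+1})$. It is *optimal* if it attains the greatest value, $V(x_0)$, among programs from $x_0$. A stock is a *stationary optimal stock* if the constant program from it is optimal. The set of these stocks is $G(\delta)$.

### 2b. Some Preliminary Results

Write $x\rightsquigarrow y$, and call $y$ a *successor* of $x$, if $0\le y\le f(x)$ and $V(x)=u(f(x)-y)+\delta V(y)$. We use the following facts from Mitra and Ray (1984, Section 4). Programs from a bounded set of stocks are uniformly bounded, optimal programs exist, and $V$ is continuous. A program is optimal if and only if $x_t\rightsquigarrow x_{t+1}$ for all $t$. The set $G(\delta)=\{x:x\rightsquigarrow x\}$ is compact.

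By boundedness, $V$ is jointly continuous in $(x,\delta)$. So $\{(x,\delta):x\in G(\delta)\}$ is closed in $\mathbb R_+\times(0,1)$, and the limit of a convergent optimal program belongs to $G(\delta)$. If $x\in G(\delta)$ is positive, then $h(x)>0$, because $V(x)\ge u(f(x))>0$.

The next two lemmas are known. The first is essentially Lemma 6.1 of Mitra and Ray, and the second is the price argument of Peleg and Ryder (1972).

**Lemma 2.1:** *If $x\rightsquigarrow y$, $x'\rightsquigarrow y'$, $x<x'$ and $y>y'$, then $x\rightsquigarrow y'$, $x'\rightsquigarrow y$, and $u$ is affine on $[f(x)-y,\ f(x')-y']$.*

Proof: The numbers $f(x)-y'$ and $f(x')-y$ lie inside this interval and have the same sum as its endpoints. By concavity, exchanging successors cannot lower the sum of the two values. By optimality it cannot raise either value. So both new moves are optimal, and the concavity inequality holds with equality. ||

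For a program from $x$, put $e_t=x_t-x$. Since $e_0=0$,

$$c_{t+1}-h(x)=[h(x_t)-h(x)-re_t]+[Re_t-e_{t+1}],\qquad \sum_{t\ge0}\delta^t(Re_t-e_{t+1})=0. \tag{2.1}$$

**Lemma 2.2:** *Let $x$ maximize $h(y)-ry$, or equivalently $\delta f(y)-y$, on a set $X$, and let $h(x)>0$. Then the constant program is best among programs from $x$ that stay in $X$. If $u$ is strictly concave, it is the only best one.*

Proof: Let $p>0$ be a supergradient of $u$ at $h(x)$. By (2.1),
$$\sum\delta^t[u(c_{t+1})-u(h(x))]\le p\sum\delta^t[c_{t+1}-h(x)]\le0.$$
With strict concavity, equality requires $c_t=h(x)$ for all $t$, which forces $x_t=x$. ||

Remark: Fix $\delta$ and a compact set $K\subset\mathbb R_+$ containing $0$. Let $f(x)=Rx-\operatorname{dist}(x,K)$ up to $\max K$, with slope $1/2$ thereafter. Lemma 2.2 gives $K\subset G(\delta)$. No bound on the size of $G(\delta)$ can therefore hold for every $\delta$.

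## 3. Monotonicity of Optimal Programs when the Utility Function is Weakly Concave

This section uses only (F.1), (F.2) and (U.1).

**Theorem 3.1:** *For all but countably many $\delta$, every optimal program is monotone from date 1 on, and hence converges to a stationary optimal stock.*

Proof: Suppose that $\langle x_t\rangle$ is optimal at $\delta$ and that $x_1,x_2,\dots$ is not monotone. Once repetitions are deleted, this sequence contains a rise $p\rightsquigarrow q$ adjacent to a fall $p'\rightsquigarrow q'$. Thus $p<q$ and $p'>q'$, with $q=p'$ or $q'=p$. In either case
$$x\equiv\max(p,q')<y\equiv\min(q,p').$$

We claim that $z\rightsquigarrow z'$ for all $z,z'\in\{x,y\}$. Since $p\le z\le p'$, Lemma 2.1 shows that $z$ has a successor $z^+\ge q\ge z'$ and a successor $z^-\le q'\le z'$. Since $z'$ occurs at a date $t\ge1$, we have $s\rightsquigarrow z'$ for $s=x_{t-1}$. If $s=z$, or if $z'\in\{z^-,z^+\}$, the claim is immediate. Otherwise apply Lemma 2.1 to $s\rightsquigarrow z'$ and $z\rightsquigarrow z^-$ when $s<z$, and to $s\rightsquigarrow z'$ and $z\rightsquigarrow z^+$ when $s>z$.

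So $x,y\in G(\delta)$, and $x>0$ because $f(x)\ge y$. By Lemma 2.1, $u$ is affine on $[f(x)-y,\ f(y)-x]$. This interval contains $h(x)$ and $h(y)$ in its interior.

Let $z\in\{x,y\}$, and let $s$ lie in $[x,y]$ or close to $z$. Then $(z,s,z,z,\dots)$ is a program whose consumption stays in this interval. Comparing it with the constant program gives $\delta f(s)-s\le\delta f(z)-z$. Hence $x$ and $y$ both maximize $\delta f(s)-s$ on some interval $I\supset[x,y]$ with rational endpoints.

The convex function $\delta'\mapsto\max_{s\in I}[\delta'f(s)-s]$ therefore has the two distinct subgradients $f(x)$ and $f(y)$ at $\delta$. There are countably many such functions, and each has countably many kinks. ||

Remark: The oscillating example in Section 6 of Mitra and Ray (1984) shows that the exceptional set can be non-empty.

## 4. The Number of Stationary Optimal Stocks

### 4a. Exponential Supports

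A *window* is an interval $J=[s_1,s_2]$ with $0<s_1<s_2<f(s_1)$. Every sequence in $J$ is a program, with consumption in
$$C_J=[f(s_1)-s_2,\ f(s_2)-s_1]\subset(0,\infty).$$
Every positive stationary optimal stock is interior to a window with rational endpoints.

For $A>0$, we say that *risk aversion is at most $A$ on $C_J$* if $u$ is differentiable there and $\log u'$ has Lipschitz constant $A$ there. Under (U.2), every window has such an $A$. Put $v(z)=(1-e^{-Az})/A$. Integrating the bound on $u'$ gives

$$u(c+z)-u(c)\ge u'(c)\,v(z)\qquad\text{for } c,\ c+z\in C_J. \tag{4.1}$$

Let $g$ be continuous on a compact set $K$ with $\alpha=\min K<\beta=\max K$. Say that the number $\rho$ *supports* $g$ at $x\in K$ if

$$\rho\,v(x-y)+v(g(y)-g(x))\le0\qquad\text{for all } y\in K. \tag{4.2}$$

Let $\phi$ be the greatest convex function on $[e^{A\alpha},e^{A\beta}]$ lying below the points $(e^{Ay},e^{-Ag(y)})$, $y\in K$. It is positive and continuous. Define the *envelope* $\hat g$ on $[\alpha,\beta]$ by $e^{-A\hat g(y)}=\phi(e^{Ay})$. It is continuous, and locally Lipschitz on $(\alpha,\beta)$. Its one-sided derivatives satisfy

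$$e^{-A(y+\hat g(y))}\,\hat g'_\pm(y)=-\phi'_\pm(e^{Ay}), \tag{4.3}$$

and the right side is non-increasing in $y$. Write $m=\hat g'_+$ and $D(y)=[\hat g'_+(y),\hat g'_-(y)]$. The function $m$ is locally of bounded variation and jumps only downward. The intervals $D(y)$ fill its jumps, so the graph of $D$ is a connected curve.

**Lemma 4.1:** *If $\rho$ supports $g$ at $x$, then $\hat g(x)=g(x)$. Also $\hat g'_+(x)\le\rho$ if $x<\beta$, and $\rho\le\hat g'_-(x)$ if $x>\alpha$.*

Proof: Inequality (4.2) reads
$$e^{-Ag(y)}\ge e^{-Ag(x)}\left[1+\rho-\rho\,e^{A(y-x)}\right].$$
The right side is affine in $e^{Ay}$, with equality at $y=x$. It is thus a supporting line of $\phi$ at $e^{Ax}$, of slope $-\rho e^{-A(x+g(x))}$. Now use (4.3). ||

Call $x\in(\alpha,\beta)$ a *crossing* of the level $\rho$ if $\rho\in D(x)$. It is *rising* if $m$ is differentiable at $x$ with $m'(x)>0$. It is *falling* if, for some $\kappa>0$, we have $(\rho'-\rho)/(y-x)\le-\kappa$ for all $y\ne x$ near $x$ and all $\rho'\in D(y)$. In either case there is $\kappa>0$ with

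$$|\rho'-\rho|\ge\kappa|y-x|\qquad\text{for } y \text{ near } x \text{ and } \rho'\in D(y). \tag{4.4}$$

**Lemma 4.2:** *For almost every $\rho$, every crossing of $\rho$ is rising or falling. For each Borel function $\psi\ge0$,*

$$\int\sum_{x\text{ a rising crossing of }\rho}\psi(x)\ d\rho\ \le\ \int_\alpha^\beta\psi(x)\,(m'(x))^+\,dx. \tag{4.5}$$

Proof: It suffices to work on an open interval whose closure lies in $(\alpha,\beta)$. By (4.3), there is then $L>0$ such that $\rho'-\rho\le L(y'-y)$ whenever $y<y'$, $\rho\in D(y)$ and $\rho'\in D(y')$. We may therefore parametrize the graph of $D$ by $\tau=(L+1)y-\rho$. The function $y(\tau)$ is non-decreasing with Lipschitz constant 1, and $\rho(\tau)$ is Lipschitz.

The area formula for Lipschitz functions (Evans and Gariepy (1992), Section 3.3) states that, for measurable $\chi\ge0$,
$$\int\sum_{\tau:\,\rho(\tau)=\rho}\chi(\tau)\,d\rho=\int\chi(\tau)\,|\dot\rho(\tau)|\,d\tau .$$
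So almost every level is attained only where $\dot\rho$ exists and is non-zero. Discard the other levels, and also the countably many endpoints of non-degenerate intervals $D(x)$.

Let $x=y(\tau)$ be a crossing of a remaining level $\rho=\rho(\tau)$. If $D(x)$ is non-degenerate, then $\rho$ is interior to it and $x$ is falling. Otherwise $y(\tau')\to x$ forces $\tau'\to\tau$. If $\dot\rho(\tau)<0$, then $x$ is falling, since $0<(y(\tau')-x)/(\tau'-\tau)\le1$. If $\dot\rho(\tau)>0$, then $\dot y=(1+\dot\rho)/(L+1)>0$, and $x$ is rising with $m'(x)=\dot\rho/\dot y$.

For (4.5), take $\chi=\psi(y(\tau))$ where $\dot\rho>0$, and $\chi=0$ elsewhere. Substitute $\dot\rho=m'(y)\dot y$ and change variables from $\tau$ to $y$. ||

### 4b. The Counting Inequality

Define
$$\theta(\delta)=\frac{1-\sqrt\delta}{1+\sqrt\delta},\qquad w(\delta)=\min\left\{1,\frac1{2\theta(\delta)}\right\}.$$
Then $w>1/2$ everywhere, $w=1$ exactly when $\delta\ge1/9$, and $(R-\sqrt R)^2=\theta(\delta)\,rR$.

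**Theorem 4.1:** *Let $J$ be a window, let risk aversion be at most $A$ on $C_J$, and let $a<b$. Let $N(\delta)$ be the number of $x\in G(\delta)\cap J$ with $a\le h(x)\le b$. Then*

$$\int_0^1(N(\delta)-1)^+\,w(\delta)\,\frac{d\delta}{\delta}\le A(b-a). \tag{4.6}$$

Proof: The function $N$ is Borel, because $G$ has a closed graph. It suffices to bound the integral over an arbitrary compact interval $\Delta\subset(0,1)$. Let $K$ be the compact set of stocks counted by $N(\delta)$ for some $\delta\in\Delta$. We may suppose that $\alpha=\min K<\beta=\max K$. Take $g$ to be the restriction of $h$ to $K$.

*Step 1: a bound on $m'$.* Let $x\in G(\delta)\cap K$ and $y\in K$. The program $(x,y,y,\dots)$ is no better than the constant one, so
$$r\,[u(h(x)+x-y)-u(h(x))]+u(h(y))-u(h(x))\le0.$$
By (4.1), $r$ supports $g$ at $x$. Lemma 4.1 gives $\hat g=h$ on $K$. It also gives $\hat g'_-(\beta)>0$, so $m>0$ by (4.3). Therefore

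$$\int_\alpha^\beta m\,dx=h(\beta)-h(\alpha)\le b-a. \tag{4.7}$$

Differentiating the non-increasing function (4.3) gives

$$m'\le A\,m(1+m)\quad\text{almost everywhere.} \tag{4.8}$$

*Step 2: a better bound on $K$.* Almost every $x\in K$ is a density point of $K$ at which $m$ is differentiable. Fix such an $x$. By Step 1 and Lemma 4.1, $x\in G(\delta)$ for the discount factor with $r=m(x)$. For $y\in K$,
$$h(y)=h(x)+r(y-x)+\tfrac12m'(x)(y-x)^2+o((y-x)^2).$$

Fix $T\ge1$. Put $\xi_t=R^{t/2}$ for $1\le t\le T$, and $\xi_t=0$ otherwise. By density, as $\eta\to0$ we can choose $x_t\in K$ with $x_t=x+\eta\xi_t+o(\eta)$, and $x_t=x$ whenever $\xi_t=0$. Compare this program with the constant one. Using (4.1), (2.1) and $v(z)=z-Az^2/2+O(z^3)$, we obtain
$$0\ge\sum\delta^t\,v(c_{t+1}-h(x))=\frac{\eta^2}{2}\sum\delta^t\left[m'(x)\xi_t^2-A(R\xi_t-\xi_{t+1})^2\right]+o(\eta^2).$$
Hence $Tm'(x)\le A[R+(T-1)(R-\sqrt R)^2+R^2]$. Letting $T\to\infty$,

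$$m'\le\theta\!\left(\tfrac1{1+m}\right)A\,m(1+m)\quad\text{almost everywhere on }K. \tag{4.9}$$

*Step 3: counting.* Take $\delta\in\Delta$ such that every crossing of $r$ is rising or falling, and such that $r$ differs from $\hat g'_+(\alpha)$ and $\hat g'_-(\beta)$. This excludes only a null set. The crossings of $r$ form a closed, discrete subset of $(\alpha,\beta)$ that cannot accumulate at either end. So they are finite in number.

Every point of $G(\delta)\cap K$ other than $\alpha$ and $\beta$ is a crossing of $r$. If $\alpha\in G(\delta)$, then $m<r$ just to the right of $\alpha$, and we count $\alpha$ as a falling crossing. If $\beta\in G(\delta)$, then $m>r$ just to the left of $\beta$, and we count $\beta$ likewise.

The sign of $m-r$ is constant between consecutive crossings. It is negative just after a falling crossing and positive just before one. So the falling crossings outnumber the rising ones by at most one. Since $N(\delta)$ is at most the number of falling crossings plus the number of rising crossings in $K$,
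$$(N(\delta)-1)^+\le\sum_{x\text{ a rising crossing of }r}(1+\mathbf 1_K(x)).$$

Now $|d\delta/\delta|=dr/(1+r)$, and $r=m(x)$ at a rising crossing. By (4.5), the integral over $\Delta$ is at most
$$\int_\alpha^\beta(1+\mathbf 1_K)\ w\!\left(\tfrac1{1+m}\right)\frac{(m')^+}{1+m}\,dx.$$
Off $K$, the integrand is at most $Am$, by (4.8) and $w\le1$. On $K$ it is also at most $Am$, by (4.9) and $2\theta w\le1$. The result follows from (4.7). ||

Remark: Suppose that $N(\delta)\ge n\ge2$ throughout $[\delta_1,\delta_2]\subset[1/9,1)$. Then $\delta_2/\delta_1\le\exp[A(b-a)/(n-1)]$. High multiplicity is thus confined to a narrow range of discount factors.

**Theorem 4.2:** *Assume (U.2). For almost every $\delta$, the set $G(\delta)\cap[\eta,\infty)$ is finite for every $\eta>0$.*

Proof: Apply Theorem 4.1 to each window $J$ with rational endpoints, taking $[a,b]\supset h(J)$. For almost every $\delta$, each such window contains only finitely many points of $G(\delta)$. Finitely many of these windows cover the compact set $G(\delta)\cap[\eta,\infty)$. ||

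The following example shows that a neighborhood of zero has to be excluded, whatever the utility function.

**Example 4.1:** For $n\ge2$ put $b_n=1/n!$, $f(b_n)=b_n$ and $f(2b_{n+1})=b_n/2$. Interpolate linearly, set $f(0)=0$, and give $f$ slope $1/2$ beyond $b_2$. Fix any $\delta$, and let $\delta(n+1)>6$. Then $\delta f(x)-x$ exceeds $b_{n+1}$ at $x=2b_{n+1}$. So any maximizer of this function on $[0,b_n]$ lies in $(b_{n+1},b_n]$ and has positive net output. Programs starting in $[0,b_n]$ stay there, so the maximizer belongs to $G(\delta)$ by Lemma 2.2. Thus $G(\delta)$ is infinite for every $\delta$.

## 5. The Speed of Convergence

We now apply the envelope construction to $f$ rather than to $h$. It serves as a substitute for linearizing the Euler equation.

**Theorem 5.1:** *Assume (U.2). For almost every $\delta$, every optimal program converges to some $x^*\in G(\delta)$. If $x^*>0$, then*
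$$|x_t-x^*|+|c_t-h(x^*)|=O(q^t)$$
*for some $q<1$ that depends on $f,u,\delta$ and $x^*$ but not on the program.*

Proof: For each window $J$ with rational endpoints, fix a bound $A$ on risk aversion on $C_J$, and form the envelope $\hat f$ of $f$ on $J$. Exclude those $\delta$ for which $R$ is an exceptional level in Lemma 4.2 for one of these envelopes. Exclude also the countable set of Theorem 3.1.

Every optimal program is then monotone from date 1 on. Suppose its limit $x^*$ is positive, and choose one of these windows with $x^*$ in its interior. For large $t$, we may replace $x_t$ alone by any $y\in J$. Optimality and (4.1) give
$$u'(c_t)\,v(x_t-y)+\delta u'(c_{t+1})\,v(f(y)-f(x_t))\le0.$$
That is, $R_t\equiv R\,u'(c_t)/u'(c_{t+1})$ supports $f$ at $x_t$. By Lemma 4.1, $f(x_t)=\hat f(x_t)$ and $R_t\in D(x_t)$. The same argument for the constant program gives $f(x^*)=\hat f(x^*)$ and $R\in D(x^*)$.

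Put $d_t=|x_t-x^*|$. For large $t$, (4.4) and (U.2) yield constants $\kappa,B>0$ with
$$\kappa d_t\le|R_t-R|\le B|c_{t+1}-c_t|.$$
Let $L\ge1$ be a Lipschitz constant for $\hat f$ near $x^*$. By monotonicity,
$$|c_{t+1}-c_t|\le L|x_t-x_{t-1}|+|x_{t+1}-x_t|\le L(d_{t-1}-d_{t+1}).$$
Since $d_{t+1}\le d_t$, it follows that
$$d_{t+1}\le\frac{BL}{\kappa+BL}\,d_{t-1}$$
for all large $t$. None of these constants depends on the program. Finally, $|c_{t+1}-h(x^*)|\le Ld_t+d_{t+1}$. ||

## 6. Sharpness of the Results

### 6a. Menus

The examples are easier to construct when only some stocks are allowed. A *menu* is the graph of a non-decreasing Lipschitz function $h_0$ on a compact set $X\subset\mathbb R$, where $\min h_0>\operatorname{diam}X>0$. The *menu problem* is to maximize
$$\sum\delta^tu(h_0(x_t)+x_t-x_{t+1})$$
over sequences in $X$ with given $x_0$. All these consumption levels are positive. Optimal sequences exist by compactness, the Principle of Optimality applies, and Lemmas 2.1 and 2.2 hold with the same proofs.

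A point is *stationary* if the constant sequence from it is optimal. It is *strictly stationary* if that sequence is the only optimal one. Translating $X$ does not change the problem.

**Lemma 6.1:** *Given $u$, a menu and $\delta_0\in(0,1)$, we can translate $X$ and find a Lipschitz $f$ satisfying (F.1) and (F.2) with the following properties. The interval $[\min X,\max X]$ is a window, and $h=h_0$ on $X$. For every $\delta\ge\delta_0$, all stationary points of the menu belong to $G(\delta)$.*

Proof: Let $C\subset(0,\infty)$ be a compact interval containing all consumption levels of the menu. Let $U:\mathbb R\to\mathbb R$ equal $u$ on $C$, and continue it along supporting lines at the ends of $C$. Then $U\ge u$ on $\mathbb R_+$, and the slopes of $U$ lie in some $[\underline p,\bar p]\subset(0,\infty)$. Choose
$$\sigma_0=\frac{\underline p}{2\bar p},\qquad\sigma_1>\max\left\{\frac{\bar p}{\delta_0\underline p},\ 1+\operatorname{Lip}h_0\right\},$$
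and translate $X$ so that $0<\min X\le(\min h_0)/\sigma_1$.

Put $f(x)=x+h_0(x)$ on $X$. On $[0,\min X]$ let $f$ be linear with $f(0)=0$; its slope there exceeds $\sigma_1$. Beyond $\max X$ give it slope $\sigma_0$. In each bounded gap of $X$, give it first slope $\sigma_0$ and then slope $\sigma_1$. This is possible because the chord across the gap has slope in $[1,\sigma_1)$. The function $f$ is Lipschitz and satisfies (F.1) and (F.2). The window condition follows from $\min h_0>\operatorname{diam}X$.

Take any program from a point of $X$. Evaluate it with $U$, which allows negative consumption, and move $x_1,x_2,\dots$ into $X$ one at a time.

If $x_t\notin X$ lies on a piece of slope $\sigma_0$, lower it to the left end of that piece, by $d$ say. The value changes by at least $\delta^{t-1}d(\underline p-\delta\sigma_0\bar p)\ge0$. Any other $x_t\notin X$ is raised to the right end of its piece, by $d$ say. The value changes by at least $\delta^{t-1}d(\delta\sigma_1\underline p-\bar p)\ge0$.

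All the sequences involved are uniformly bounded, so we may pass to the limit. The original program is therefore worth no more than some sequence of the menu problem with the same initial point. ||

### 6b. The Weight

**Theorem 6.1:** *Let $u(c)=(1-e^{-Ac})/A$, and let $\tilde w\ge0$ be continuous on $(0,1)$. If (4.6) holds with $\tilde w$ in place of $w$ for all $f$, $J$, $a$ and $b$, then $\tilde w\le w$.*

Proof: For this utility function, (4.1) is an equality. Fix $\delta_*$, with associated $r_*$ and $R_*$. We use two menus depending on a small $\varepsilon>0$, and pass to technologies by Lemma 6.1 with $\delta_0=\delta_*/2$. In both, $a=\min h_0$ and $b=\max h_0$.

(i) Let $X=\{0,\varepsilon\}$ and $h_0(x)=1+r_*x$. Both points are stationary if it does not pay to move from either one to the other and stay there. Indeed, the values of the constant sequences then solve the Bellman equation. The two conditions are
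$$r\,v(-\varepsilon)+v(r_*\varepsilon)\le0,\qquad r\,v(\varepsilon)+v(-r_*\varepsilon)\le0.$$
With $P=e^{A\varepsilon}$ and $Q=e^{Ar_*\varepsilon}$, they read
$$\frac{PQ-1}{Q(P-1)}\le R\le\frac{PQ-1}{P-1}.$$
So $N\ge2$ on an interval of discount factors over which $\int d\delta/\delta=\log Q=A(b-a)$. This interval shrinks to $\delta_*$ as $\varepsilon\to0$. Hence $\tilde w(\delta_*)\le1$.

(ii) Let $X=[0,\varepsilon]$ and $h_0(x)=1+r_*x+\gamma x^2/2$, where $0<\gamma<A(R_*-\sqrt{R_*})^2$. Let $r_*<r<r_*+\gamma\varepsilon$, and let $x$ be any of the three points $0$, $(r-r_*)/\gamma$ and $\varepsilon$. Then $h_0'(x)(y-x)\le r(y-x)$ for all $y\in X$. For any sequence from $x$, in the notation of (2.1),
$$c_{t+1}-h_0(x)\le z_t\equiv Re_t-e_{t+1}+\gamma e_t^2/2 .$$
Moreover,
$$v(z_t)=Re_t-e_{t+1}+\tfrac\gamma2e_t^2-\tfrac A2(Re_t-e_{t+1})^2+O\big(\varepsilon(e_t^2+e_{t+1}^2)\big).$$

Put $\|e\|^2=\sum\delta^te_t^2$. Since $e_0=0$, the shifted sequence $\langle e_{t+1}\rangle$ has norm $\sqrt R\,\|e\|$. The triangle inequality and (2.1) give, for small $\varepsilon$,
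$$\sum\delta^tv(z_t)\le\tfrac12\left[\gamma-A(R-\sqrt R)^2+O(\varepsilon)\right]\|e\|^2\le0.$$
All three points are therefore stationary.

Thus $N\ge3$ on an interval over which $\int d\delta/\delta\sim\gamma\varepsilon/R_*$, while $b-a\sim r_*\varepsilon$. Letting $\varepsilon\to0$ gives $2\gamma\,\tilde w(\delta_*)\le Ar_*R_*$. Letting $\gamma$ increase to $\theta(\delta_*)Ar_*R_*$ gives $\tilde w(\delta_*)\le1/(2\theta(\delta_*))$. ||

Remark: When $\delta_*>1/9$ and $\varepsilon$ is small, the technology in (i) attains equality in (4.6).

### 6c. The Lipschitz Condition on Marginal Utility

From now on $u'$ denotes the right derivative. Call $u$ *rough* if, for every $\lambda\in(0,1]$ and every open interval $I\subset(1,2)$, the sums

$$\sum_{j=0}^{n-1}\left[u'\big(a_j-\lambda(a_{j+1}-a_j)\big)-u'(a_j)\right],\qquad a_0<\dots<a_n\ \text{ in } I, \tag{6.1}$$

are unbounded. The choice of $(1,2)$ merely fixes units. By concavity, each term is non-negative and non-decreasing in $\lambda$.

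**Proposition 6.1:** (i) *A utility function whose kinks are dense in $(1,2)$ is rough.*

(ii) *Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a rough, strictly concave, continuously differentiable $u$ satisfying (U.1) such that $|u'(c)-u'(c')|\le\omega(|c-c'|)$ for all $c\ne c'$.*

Proof: (i) Let $e\in I$ be a kink, and choose $\Lambda$ with $\lambda(\Lambda-1)>1$. Given $n$, put $a_j=e+\eta\Lambda^j$ with $\eta>0$ small. Each term of (6.1) is then at least the jump of $u'$ at $e$.

(ii) Let $I_1,I_2,\dots$ list the closed rational intervals in $(1,2)$, each appearing infinitely often. For given $k$, put $\Lambda=k+1$ and choose $n$ with $n2^{-k}|I_k|\ge k$. Divide $I_k$ into cells of a common length $d$, so small that $\omega(t)\ge\Lambda^nt$ for $t<d$. Put $\eta=d\Lambda^{-n}$.

Define a continuous non-increasing function $\psi_k$ that vanishes to the right of $I_k$. In each cell $[e,e+d]$ it falls linearly by $2^{-k}d$ on $[e,e+\eta]$. Elsewhere it is locally constant.

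Form (6.1) with $\psi_k$ in place of $u'$ and $\lambda=1/k$, using the points $e+\eta\Lambda^i$, $0\le i\le n$, of all the cells. Each cell contributes $n$ terms equal to $2^{-k}d$. So the sum is at least $k$.

Over a distance $t<d$, the function $\psi_k$ changes by at most $2^{-k}\Lambda^nt\le2^{-k}\omega(t)$. Over a distance $t\ge d$, it changes by at most $3\cdot2^{-k}\min(t,1)$. Also, $\min(t,1)$ is bounded by a constant multiple of $\omega(t)$. So we may take $u'(c)$ to be a small positive multiple of $e^{-c}+\sum_k\psi_k(c)$. ||

For the rest of the section, let $u$ be strictly concave and rough, and let $\Delta\subset(0,1)$ be a compact interval. Choose $\underline r>0$ and $\bar r\ge1$ such that $\underline r\le r<\bar r$ for all $\delta\in\Delta$. Put $\Omega=(0,1)\times(1,2)$.

**Lemma 6.2:** *Every non-empty open subset of $\Omega$ contains a finite menu, with all chord slopes in $[\underline r,\bar r]$, that has at least two strictly stationary points for every $\delta\in\Delta$.*

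Proof: Take a point $(y_0,c)$ of the open set and a short interval $I$ around $c$. Put $p=u'(1)$ and $\lambda=1/(2\bar r)$. Choose $a_0<\dots<a_n$ in $I$ such that the terms $d_j$ of (6.1) sum to at least $2p\bar r/\underline r$. Define
$$m_0=\bar r,\qquad m_{j+1}=\frac{m_j}{1+d_j/(2p)}.$$
Then $m_n\le\underline r$. By truncating, we may assume that $n$ is the first index with this property.

For $j<n$ put $\varepsilon_j=(a_{j+1}-a_j)/m_j$ and $y_{j+1}=y_j+\varepsilon_j$. The points $(y_j,a_j)$ form a menu with non-increasing successive slopes $m_j\in[\underline r,\bar r]$. Since $y_n-y_0\le|I|/\underline r$, the menu lies in the given open set if $I$ is short enough.

Given $\delta\in\Delta$, choose $j<n$ with $m_{j+1}\le r<m_j$. Then $y_{j+1}$ maximizes $h_0(y)-ry$ over the menu, so it is strictly stationary by Lemma 2.2. We show that $y_j$ is strictly stationary too.

Suppose an optimal sequence from $y_j$ is not constant. Since $y_j$ maximizes $h_0(y)-ry$ on $\{y_0,\dots,y_j\}$, Lemma 2.2 shows that the sequence leaves this set. Hence $y_i\rightsquigarrow y_l$ for some $i\le j<l$. By Lemma 2.1 and strict concavity, a larger point never has a smaller successor. Since $y_{j+1}\rightsquigarrow y_{j+1}$, it follows that $l=j+1$ and that $y_j\rightsquigarrow y_{j+1}$. Moving to $y_{j+1}$ and staying there is thus at least as good as staying at $y_j$:

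$$r\,[u(a_j)-u(a_j-\varepsilon_j)]\le u(a_{j+1})-u(a_j). \tag{6.2}$$

But $\varepsilon_j/2\ge\lambda(a_{j+1}-a_j)$, so $u'\ge u'(a_j)+d_j$ on the left half of $[a_j-\varepsilon_j,a_j]$. As $u'(a_j)\le p$, the left side of (6.2) is at least
$$m_{j+1}\,\varepsilon_j\,u'(a_j)\left(1+\frac{d_j}{2p}\right)=(a_{j+1}-a_j)\,u'(a_j)>u(a_{j+1})-u(a_j).$$
This contradicts (6.2). ||

**Theorem 6.2:** *Let $u$ be strictly concave and rough, and let $\Delta\subset(0,1)$ be a compact interval. There are a Lipschitz production function satisfying (F.1) and (F.2), and a window $J$, such that $G(\delta)\cap J$ is uncountable for every $\delta\in\Delta$.*

Proof: Consider a finite menu given by Lemma 6.2. Define the *margin* of a point as the value of the constant sequence from it, less the best value among sequences that leave it at the first step. The margin is continuous in $\delta$, and it is positive at a strictly stationary point. The second largest margin is therefore a positive continuous function on $\Delta$, and it has a positive lower bound.

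We construct a tree of closed squares, starting with any closed square $B_0\subset\Omega$. In the interior of each square $B$ of generation $n$, choose a menu as in Lemma 6.2. Let $\mu_B>0$ be the lower bound just described. The *children* of $B$ are disjoint closed squares in $B$, of side less than $2^{-n}$, centered at the points of this menu. We take them so small that two conditions hold:

(a) Points in different children are joined by a segment with slope in $(0,2\bar r)$.

(b) If $\langle(x_t,z_t)\rangle$ is any sequence of points in the children, then moving each term to the center of its square changes $\sum\delta^tu(z_t+x_t-x_{t+1})$ by less than $\mu_B/3$, for all $\delta\in\Delta$.

Condition (b) can be met because $u$ is uniformly continuous on $[0,3]$. Let $Z$ be the set of points that belong to a square of every generation. It is compact, and by (a) it is a menu.

Fix $\delta\in\Delta$. Call a square a *trap* if every optimal sequence of the menu $Z$ that starts in it stays in it. Clearly $B_0$ is a trap.

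Let $B$ be a trap, and let $B'$ be a child whose center has margin at least $\mu_B$. There are at least two such children. An optimal sequence starting in $B'$ stays in $Z\cap B$, and hence in the children of $B$. If it left $B'$ at the first step, then by (b) it would be worth less than the constant sequence from the same initial point. So it remains in $B'$ at the first step. By the Principle of Optimality, $B'$ is a trap.

The traps therefore contain an infinite binary tree. Each branch shrinks to a different point of $Z$, from which every optimal sequence is constant. Thus $Z$, which does not depend on $\delta$, has uncountably many stationary points for each $\delta\in\Delta$. Apply Lemma 6.1 with $\delta_0=\min\Delta$. ||

Remarks: (i) Take $\omega(t)=t\log(e/t)$ for $t\le1$ and $\omega(t)=1$ for $t>1$. Proposition 6.1 and Theorem 6.2 show that Theorem 4.2 can fail even when marginal utility is Hölder continuous of every order below one.

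(ii) The Lipschitz condition is thus the exact threshold on the scale of moduli of continuity. We do not claim that every individual utility function violating (U.2) admits a counterexample.
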